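# An Almost Polynomial Lower Bound for Division-Free Lifted Inference, Assuming Non-Uniform ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Poole, Bacchus and Kisyński gave two bounds on the number of operations that exact lifted inference needs for a population of size $n$. The bound is polynomial in $\log n$ when ground search is polynomial, and polynomial in $n$ when parametrized random variables have at most one argument. We ask whether the second bound can be brought down to the first. We consider programs that compute the partition function of a fixed, preemptively shattered model from its tables by addition, subtraction, multiplication and powering. Our lower bounds assume the non-uniform exponential time hypothesis (ETH). There are two results. (1) If random variables have at most one argument, every model with two logical variables in some parfactor needs $n^{\Omega(1/(\log\log n)^3)}$ operations for infinitely many $n$. (2) For any number of arguments, either the grounding has bounded treewidth and $O(\log n)$ operations suffice, or the same lower bound holds after splitting on a constant number of named individuals and giving each piece its own table. Under randomized ETH, the bound also applies to arbitrary algorithms that evaluate these partition functions over finite fields.

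## 1 Introduction

Lifted inference [Poole, 2003] saves work in two ways. When the grounding falls into identical independent pieces, one piece is solved and the result is raised to a power. When it does not, it is sometimes enough to count how many individuals take each value [de Salvo Braz et al., 2005; Milch et al., 2008]. Poole et al. [2011] built both ideas into a search algorithm and separated their costs: powering takes a number of operations polynomial in $\log n$, and counting takes a number polynomial in $n$. The two costs are exponentially far apart.

Later work extended the polynomial bound to models with two logical variables [Van den Broeck, 2011; Taghipour et al., 2013] and to counting quantifiers [Kuželka, 2021], and reduced its degree [Zheng et al., 2026]. The known lower bounds do not address the gap. They concern models outside these classes [Jaeger, 2015; Beame et al., 2015], models or evidence that grow with the input [Van den Broeck and Davis, 2012; Beame et al., 2015; Cozman and Mauá, 2018], or compiled representations of the grounding [Meng et al., 2026]. The length of the answer is no guide either, since an exact rational answer can have $\Omega(n)$ digits even when powering suffices. We know of no published superpolylogarithmic lower bound, conditional or not, on the number of ring operations for a fixed liftable model.

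We prove such a bound under non-uniform ETH, and it is almost polynomial. It applies to the smallest examples of counting, such as a single parfactor on $F(x)$ and $F(y)$.

The proof runs a given program over a finite field. For a suitable $n$, all terms cancel except those that are constant on each of a few large blocks of individuals. Pairs of blocks then see different Frobenius conjugates of the one shared table. Interpolation lets us replace these conjugates by unrelated values, and the resulting ground model is flexible enough to express satisfiability.

Several ingredients come from elsewhere. Cancellation by a group action is the standard proof of Lucas' theorem, and is used in modular counting by Faben and Jerrum [2015]. Reading a polynomial of high degree as one of low degree in Frobenius conjugates is familiar from cryptanalysis [Kipnis and Shamir, 1999]. Interpolation along a curve comes from random self-reducibility [Beaver and Feigenbaum, 1990]. Routing a formula through a fixed network is standard for short probabilistically checkable proofs [Polishchuk and Spielman, 1994]. The paths that we call bridges are analogous to the inversions of Dalvi and Suciu [2007]. The logarithmic upper bound is essentially the first result of Poole et al. [2011], and we include a proof only to make the boundary precise. The contribution is the lower bound.

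## 2 Background

We use the terminology of Poole et al. [2011]. A **parfactor** $\langle C,V,\phi\rangle$ consists of inequality constraints $C$, a non-empty set $V$ of **parametrized random variables** (PRVs), and a table $\phi$. Its logical variables are those occurring in $V$, and they are typed by disjoint populations. It stands for one ground factor for each substitution that satisfies $C$.

As in that paper, parfactors are **preemptively shattered**: distinct logical variables of a parfactor denote distinct individuals, none of which is named by a constant. We can then treat $R(A,x)$ and $R(x,x)$ as having new one-argument functors, so that every PRV is a functor applied to distinct logical variables. We take all ranges to be $\{0,1\}$. Larger ranges inherit our lower bounds by setting table entries to zero.

A **structure** $\mathcal F$ is a finite set of such parfactors, each with its own unspecified table. The structure is fixed, and asymptotic constants may depend on it. We write $k$ for the largest number of logical variables in a parfactor.

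Give each type $n$ unnamed individuals. The **partition function** $Z_n$ is the sum, over all assignments to the ground random variables, of the product of the ground factors. It is the quantity returned by the search procedure of Poole et al., and it is a polynomial with integer coefficients in the table entries. The **ground graph** $G_n$ joins two ground random variables when they occur in a common ground factor. A ground random variable **mentions** the unnamed individuals that are its arguments.

We write $\mathcal F^{(c)}$ for the structure obtained by naming $c$ further individuals of each type and shattering again. Each resulting parfactor has its own table. The ground graph of $\mathcal F^{(c)}$ at size $n$ is that of $\mathcal F$ at size $n+c$.

Logarithms are to base 2, and $0^0=1$.

### 2.1 Counting Operations

**Example 1.** Let the only parfactor be $\langle\{x\ne y\},\{F(x),F(y)\},\phi\rangle$. Branching on the number of true instances gives
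$$Z_n=\sum_{i=0}^n\binom ni\,\phi_{11}^{\,i(i-1)}(\phi_{10}\phi_{01})^{i(n-i)}\phi_{00}^{\,(n-i)(n-i-1)}.$$
The question is whether some identity, perhaps involving heavy cancellation, evaluates this sum in $(\log n)^{O(1)}$ operations.

Fix a prime $p$. A **program** is a sequence of steps. Each step adds, subtracts or multiplies two operands, or raises one to a fixed positive integer power. An operand is a table entry, an earlier result, or a rational constant whose denominator is not divisible by $p$. Constants and exponents may be arbitrarily large.

The program **computes** $Z_n$ if its last result equals $Z_n$ for all positive real tables. The two are then equal as polynomials, so the program is also correct over every field of characteristic $p$. Let $L_p(\mathcal F,n)$ be the least length of such a program. Programs for different $n$ need not be related.

For each $n$, the search of Poole et al. traces a program with integer constants. Its control flow does not depend on the table entries, and the division used to handle inequality constraints can be replaced by subtracting exponents, as they observe.

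### 2.2 Complexity Assumptions

**Non-uniform ETH** states that, for some $\eta>0$, 3-SAT on $N$ variables has no Boolean circuits of size $O(2^{\eta N})$. **Randomized ETH** is the corresponding statement for bounded-error algorithms.

We use three published results.

* **Sparsification** [Impagliazzo et al., 2001]. For each $\varepsilon>0$ there is a $C$ such that a 3-CNF on $N$ variables can be rewritten, in time $2^{\varepsilon N}N^{O(1)}$, as a disjunction of at most $2^{\varepsilon N}$ 3-CNFs with at most $CN$ clauses each.
* **Routing** [Beneš, 1965]. A permutation of $\{0,\dots,2^d-1\}$ can be written, in polynomial time, as a product of $2d-1$ permutations, the $i$th of which moves each point by $0$ or $\pm h_i$ for a single number $h_i$.
* **Sidon sets** [Erdős and Turán, 1941]. There are explicit non-negative integers $g_1,\dots,g_\kappa=O(\kappa^2)$ whose sums $g_i+g_j$, for $i\le j$, are all different.

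## 3 Lower Bounds for Lifted Inference

Call a structure $\mathcal F$ **hard** if the following hold for every prime $p$.

* **(a)** Under non-uniform ETH, there is a $\gamma>0$ such that $L_p(\mathcal F,n)\ge n^{\gamma/(\log\log n)^3}$ for infinitely many $n$.
* **(b)** Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial in $\log n$ bounds $L_p(\mathcal F,n)$.
* **(c)** Under randomized ETH, there is a $\gamma>0$ such that no algorithm computes $Z_n$ in time $n^{\gamma/(\log\log n)^3}(\log|K|)^{O(1)}$, given $n$ in binary, a finite field $K$ of characteristic $p$, and tables over $K$.

In (c) the field is given by an irreducible polynomial over $\mathbb F_p$, and the algorithm's operations are unrestricted.

**Theorem 1.** *Suppose every PRV of $\mathcal F$ has at most one argument and some parfactor has at least two logical variables. Then $\mathcal F$ is hard.*

**Theorem 2.** *Every structure $\mathcal F$ satisfies exactly one of the following.*

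1. *The graphs $G_n$ have bounded treewidth, and for every fixed $c$ the partition function of $\mathcal F^{(c)}$ can be computed with $O(\log n)$ additions and multiplications.*
2. *The graphs $G_n$ have treewidth $\Omega(n)$, and $\mathcal F^{(c)}$ is hard for some $c$.*

*In the second case we can take $c=0$ if every PRV has at most one argument, or if every parfactor has at most two logical variables.*

Section 3.1 reduces the problem to three basic sums. Sections 3.2 and 3.3 turn these sums into a ground model with independent parameters, and Section 3.4 encodes a formula in that model. Sections 3.5 and 3.6 complete the proofs.

### 3.1 Bridges

**Example 2.** With parfactors on $\{S(x),R(x,y)\}$ and $\{R(x,y),S(y)\}$, the ground graph contains the path $S(a),R(a,b),S(b)$. The path passes from $a$ to $b$ without ever dropping both. With a single parfactor on $\{R(x,y),R(y,z)\}$, the edge from $R(a,o)$ to $R(o,b)$ does the same, but it uses a third individual $o$.

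Let $a\ne b$ be unnamed individuals. A **bridge** is a path of distinct vertices $v_0,\dots,v_\ell$ in some $G_n$ such that $v_0$ mentions $a$ but not $b$, $v_\ell$ mentions $b$ but not $a$, and every other vertex mentions both. It is **pure** if its vertices mention no other individual.

Define
$$\Phi_n(\lambda,\mu,q)=\sum_{U,W}\lambda^{|U|}\mu^{|W|}q^{|U||W|-|U\cap W|}.$$
This sum has three **forms**, according to the range of $(U,W)$:

* **Form I:** subsets of two disjoint $n$-element sets, one from each.
* **Form II:** two subsets of the same $n$-element set.
* **Form III:** as in form II, but with $U=W$.

Put $\delta=0$ in form I and $\delta=1$ otherwise. Forms I and II arise from Examples 9 and 11 of Poole et al., and form III from Example 1 above.

**Lemma 1.** *Suppose $\mathcal F$ has a pure bridge. Then we can substitute zeros and monomials in $\lambda,\mu,q$ for the table entries so that, for one of the three forms and all $n\ge k$,*
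$$Z_n=\Phi_n\big(\lambda^{e(n)(n-\delta)},\ \mu^{e(n)(n-\delta)},\ q^{e(n)}\big).$$
*Here $e(n)$ is a fixed product of at most $k-2$ factors $n-h$, with $0\le h<k$.*

*Proof.* Let $(a',b')$ range over ordered pairs of distinct individuals having the types of $a$ and $b$. Write $v_i[a',b']$ for $v_i$ with $a,b$ simultaneously replaced by $a',b'$.

The edge $v_{i-1}v_i$ lies in an instance of some parfactor $f_i$, in which $a$ and $b$ are the values of two logical variables. By purity, the two PRVs that give this edge contain no other logical variable. Each pair $(a',b')$ extends to $e_i(n)\ge1$ substitutions for $f_i$, where $e_i$ is a product of the stated kind. So multiplying the table of $f_i$ by a function $g$ of these two PRVs multiplies the weight of every assignment by
$$\prod_{(a',b')}g\big(v_{i-1}[a',b'],\,v_i[a',b']\big)^{e_i(n)}.$$
Call this *placing $g$ on edge $i$*. If several edges use the same parfactor, their functions are multiplied.

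Let $j$ be the first index at which the functor of $v_j$ has already occurred on the path, or $j=\ell$ if there is none. Start with tables of ones. For each functor that does not occur in $v_0,\dots,v_j$, force all its instances to be false by zeroing the entries in which it is true. Place the indicator function of equality on edges $1,\dots,j-1$.

Let $U$ be the set of individuals for which the functor of $v_0$ is true. The functors of $v_1,\dots,v_{j-1}$ are distinct and have two arguments. Each of their instances is $v_i[a',b']$ for exactly one $i$ and one pair. Hence the equalities have exactly one solution for each $U$, in which $v_i[a',b']$ is true just when $a'\in U$.

There are now two cases.

* The functor of $v_j$ is new. Then $j=\ell$, and this functor is true on a freely chosen set $W$. This gives form I or II, according to the types of $a$ and $b$.
* The functor of $v_j$ is that of an earlier $v_i$. Since $v_j\ne v_i$ and the bridge is pure, $v_j$ is $v_i$ with $a$ and $b$ exchanged. Thus $v_j[a',b']=v_i[b',a']$. Put $W=U$, which gives form III.

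In both cases $v_j[a',b']$ is true just when $b'\in W$. Place $g(u,w)=\lambda^u\mu^wq^{uw}$ on edge $j$. Each $a'$, and each $b'$, lies in $n-\delta$ pairs, and $|U||W|-|U\cap W|$ pairs lie in $U\times W$. The identity follows with $e=e_j$. ∎

### 3.2 Counting Modulo a Prime

**Example 3.** Let $Q$ be a power of $p$ and let $n=1+Q$. Modulo $p$, only four of the coefficients $\binom ni$ survive. In form III,
$$\Phi_n(\lambda,1,q)\equiv1+\lambda+\lambda^Qq^{Q^2-Q}+\lambda^{1+Q}q^{Q^2+Q}.$$
The population behaves like two random variables, one for a block of size $1$ and one for a block of size $Q$.

For $M$ blocks, introduce indeterminates $X_i,Y_i$ for $0\le i<M$ and $J_s$ for $0\le s<2M$. Define
$$P_M(X,Y,J)=\sum_{u,w\in\{0,1\}^M}\ \prod_iX_i^{u_i}\,Y_i^{w_i}\,J_i^{\delta(1-u_iw_i)}\ \prod_{i,j}J_{i+j}^{u_iw_j},$$
where the sum is restricted to $u=w$ in form III. We call the indices $0,\dots,M-1$ **sites**. The total degree of $P_M$ is at most $D=M^2+3M$.

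**Lemma 2.** *Let $Q$ be a power of $p$ and $n=1+Q+\dots+Q^{M-1}$. In characteristic $p$,*
$$q^{\delta n}\,\Phi_n(\lambda,\mu,q)=P_M\big((\lambda^{Q^i})_i,\ (\mu^{Q^i})_i,\ (q^{Q^s})_s\big).$$

*Proof.* Divide each population into blocks of sizes $1,Q,\dots,Q^{M-1}$. Independent cyclic rotations of the blocks form a $p$-group. It acts on the pairs $(U,W)$ and preserves their terms in $\Phi_n$. Every orbit with more than one element has size divisible by $p$, and so contributes zero.

The fixed pairs are those in which $U$ and $W$ are unions of blocks. If $u$ and $w$ indicate these blocks, then
$$|U|=\sum_i u_iQ^i,\qquad |W|=\sum_i w_iQ^i,\qquad |U||W|=\sum_{i,j}u_iw_jQ^{i+j}.$$
When $\delta=1$ we also have $n-|U\cap W|=\sum_i(1-u_iw_i)Q^i$. Substituting these exponents gives the identity. ∎

### 3.3 Undoing Parameter Sharing

Lemma 2 gives access to $P_M$ only at points where each argument is the $Q$th power of the one before. In particular, we cannot yet make one interaction trivial and another a hard constraint.

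**Example 4.** Take $\alpha\in\mathbb F_{Q^2}\setminus\mathbb F_Q$, with conjugate $\bar\alpha=\alpha^Q$, and consider the line
$$t\mapsto\Big(\frac{t-\bar\alpha}{\alpha-\bar\alpha},\ \frac{t-\alpha}{\bar\alpha-\alpha}\Big).$$
For $t\in\mathbb F_Q$, the second coordinate is the $Q$th power of the first. For $t=\alpha$, the point is $(1,0)$. So the values of a polynomial of degree below $Q$ at points $(z,z^Q)$ determine its value at $(1,0)$.

The general construction must also absorb the exponents in Lemma 1. For $M\ge2$, put
$$m=(k+1)M,\qquad \Lambda=(M+k)^k.$$
Let $Q$ be the least power of $p$ with $Q\ge6m^2\Lambda D$, and let
$$n=1+Q+\dots+Q^{M-1},\qquad K=\mathbb F_{Q^m}.\tag{1}$$
Then $Q=M^{O(1)}$, and both $\log n$ and $\log|K|$ are $O(M\log M)$.

**Lemma 3.** *Suppose $\mathcal F$ has a pure bridge, and take the form given by Lemma 1. Then $P_M$ can be evaluated at any point over $K$ using $M^{O(1)}$ operations in $K$ and $M^{O(1)}$ evaluations of $Z_n$ on tables over $K$.*

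*Proof.* We may assume that the given point has no zero coordinate. Otherwise, replace its zero coordinates by a common non-zero value, do this for $D+1$ different values, and interpolate.

*The exponents.* Put $\rho(\theta)=1+\theta+\dots+\theta^{M-1}$, so that $n=\rho(Q)$. The three exponents in Lemma 1 are $E_1(Q),E_2(Q),E_3(Q)$, where each $E_j$ is a product of at most $k-1$ polynomials $\rho-h$ with $0\le h<k$. So $E_j$ is monic and has degree at most $(k-1)(M-1)$. The absolute values of its coefficients sum to at most $\Lambda$.

*Prescribing conjugates.* Let $\sigma$ be the automorphism $\beta\mapsto\beta^Q$ of $K$. Extend it to $K(t)$ by fixing $t$. For $z\in K[t]$,
$$(\sigma^sz)(t_0)=z(t_0)^{Q^s}\qquad\text{for all }t_0\in\mathbb F_Q.\tag{2}$$
Let $\alpha$ generate $K$ over $\mathbb F_Q$. The points $\sigma^{-s}\alpha$, for $0\le s<m$, are distinct, and
$$(\sigma^sz)(\alpha)=\sigma^s\big(z(\sigma^{-s}\alpha)\big).$$
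Given any $\beta_0,\dots,\beta_{m-1}\in K$, Lagrange interpolation therefore finds a $z$ of degree less than $m$ such that
$$(\sigma^sz)(\alpha)=\beta_s\qquad(0\le s<m).\tag{3}$$

*The curve.* Fix $j\in\{1,2,3\}$. Let $\xi_0,\dots,\xi_{2M-1}$ be the desired values of $X$, $Y$ or $J$ respectively, padded with ones. Write $E_j=\sum_{i=0}^dc_i\theta^i$, where $c_d=1$. Choose non-zero $\beta_s$ with
$$\prod_{i=0}^d\beta_{s+i}^{\,c_i}=\xi_s\qquad(0\le s<2M).$$
To do so, set $\beta_0=\dots=\beta_{d-1}=1$, solve for $\beta_d,\beta_{d+1},\dots$ in turn, and set any remaining values to 1. There is room because $2M-1+d<m$.

Take $z_j$ satisfying (3), and define the rational function $\zeta_j=\prod_i(\sigma^iz_j)^{c_i}$. Then $(\sigma^s\zeta_j)(\alpha)=\xi_s$ for $0\le s<2M$. Hence the rational function
$$H=P_M\big((\sigma^i\zeta_1)_i,\ (\sigma^i\zeta_2)_i,\ (\sigma^s\zeta_3)_s\big)$$
takes the value we want at $t=\alpha$.

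*Interpolation.* Let $\nu$ be the product of the $3m$ polynomials $\sigma^sz_j$. Then $\nu(\alpha)\ne0$ and $\deg\nu<3m^2$. Each term of $H$ is a product of integer powers of these polynomials, with exponents whose absolute values sum to at most $\Lambda D$. So $\nu^{\Lambda D}H$ is a polynomial of degree at most
$$(3m+1)\Lambda D(m-1)<3m^2\Lambda D.$$

Suppose $t_0\in\mathbb F_Q$ and $\nu(t_0)\ne0$. By (2),
$$(\sigma^s\zeta_j)(t_0)=\big(z_j(t_0)^{E_j(Q)}\big)^{Q^s}.$$
Lemmas 1 and 2 now give
$$H(t_0)=z_3(t_0)^{\delta nE_3(Q)}\,Z_n,$$
where $Z_n$ is evaluated on the tables of Lemma 1 with $(\lambda,\mu,q)=(z_1(t_0),z_2(t_0),z_3(t_0))$. The power in front has an exponent of $M^{O(1)}$ bits and is computed by repeated squaring.

There are at least $Q-3m^2\ge3m^2\Lambda D$ such points $t_0$. Interpolate $\nu^{\Lambda D}H$ from them, evaluate it at $\alpha$, and divide by $\nu(\alpha)^{\Lambda D}$. ∎

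### 3.4 Encoding a Formula

One restriction remains: in $P_M$, the interaction between sites $i$ and $j$ depends only on $i+j$. Giving every pair of sites its own sum would square the size of an encoded formula. We avoid this by letting many clauses share an interaction.

**Example 5.** Consider the clauses $A[i]\vee A[i+1]$ for various $i$. Put the variable $A[i]$ at site $r+i$ and the $i$th clause at site $r'-i$. A clause contains a variable exactly when their sites sum to $r+r'$ or $r+r'+1$. Two interactions serve all of these clauses.

**Lemma 4.** *Let $T=2^d\ge2$. There is an $M$, depending only on $T$, with $4T\le M=O(T\log^2T)$ and the following property. Given a 3-CNF $\psi$ with at most $T$ literal occurrences, and one of the three forms, we can in polynomial time substitute $0$, $\pm1$ and indeterminates $\omega_0,\dots,\omega_{T-1}$ into $P_M$ so that the result is multilinear and, over any field, is non-zero exactly when $\psi$ is satisfiable.*

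*Proof.* We first make the formula regular, then make it monotone, and then place it on the sites. We may assume that no clause is empty.

*Arrays and templates.* Pad the occurrences to exactly $T$ with fresh variables that belong to no clause. List them in two orders, one grouped by variable and one grouped by clause. Route the first order to the second in $2d-1$ stages. Introduce Boolean arrays $A_0,\dots,A_{2d-1}$ of length $T$, with these constraints:

* $A_0[r]=A_0[r+1]$ whenever positions $r$ and $r+1$ of the first order belong to the same variable;
* $A_i[r']=A_{i-1}[r]$ whenever stage $i$ moves $r$ to $r'$;
* each clause of $\psi$, written on its consecutive positions in the last array.

Write each equality as two clauses. The new formula is satisfiable exactly when $\psi$ is, and each of its solutions is determined by $A_0$.

Call the position of a clause's first literal its **base**. Its **template** lists, for each literal, the array, the sign, and the offset from the base. A clause is determined by its template and base. Each routing stage has only three displacements, so $O(d)$ templates occur.

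*Removing negation.* For each variable $v$, add variables $\bar v$ and $v'$ at the same position in two new arrays. Replace $\neg v$ by $\bar v$, and add the clauses
$$v\vee\bar v,\qquad v'\vee v,\qquad v'\vee\bar v.$$
Give each $v'$ weight $-1$, give $A_0[r]$ weight $\omega_r$, and give every other variable weight $1$. The weight of an assignment is the product of the weights of its true variables.

The case $v=\bar v=0$ is excluded. If $v=\bar v=1$, then $v'$ is free and its two values cancel. If $v\ne\bar v$, then $v'$ must be true. Hence the total weight of the solutions of the monotone formula is
$$\pm\sum\ \prod_{r:\,A_0[r]=1}\omega_r,\tag{4}$$
where the sum is over solutions of the formula of the previous step. Different solutions give different monomials. So (4) is non-zero exactly when $\psi$ is satisfiable.

*Choosing sites.* There are now at most $\kappa=O(d)$ arrays and templates in all, for a bound $\kappa$ that depends only on $d$. Give them distinct indices in $\{1,\dots,\kappa\}$, take a Sidon set $g_1,\dots,g_\kappa$, and put $M=4T(1+\max_ig_i)$.

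* Entry $r'$ of array $i$ goes to site $M/2+2Tg_i+r'$.
* The clause with template $j$ and base $r$, if present, goes to site $M/2+2Tg_j+(T-1-r)$.

These sites are distinct and less than $M$. The sum of two occupied sites, equal or not, is $M+2T(g_i+g_j)+o$ with $0\le o<2T$. By the Sidon property, it determines both $\{i,j\}$ and $o$.

Set $J_s=0$ for
$$s=M+2T(g_i+g_j)+T-1+h$$
whenever template $j$ has a literal from array $i$ at offset $h$. Such an offset satisfies $|h|<T$. Set every other $J_s$ to $1$, including all those with $s<M$. Two occupied sites then have interaction $0$ exactly when one is a clause and the other is a variable of that clause.

Give every clause weight $-1$. In forms I and II, let $X$ carry the clause weights and $Y$ the variable weights, with zeros at all other sites. In form III, let $X$ carry both sets of weights, with zeros at unoccupied sites, and let every $Y_i$ be $1$. In each form,
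$$P_M=\sum_V\operatorname{weight}(V)\sum_S(-1)^{|S|},$$
where $V$ is the set of true variables and $S$ ranges over sets of clauses that contain no member of $V$. The inner sum is $1$ if $V$ satisfies every clause and $0$ otherwise. So $P_M$ equals (4). ∎

### 3.5 Completing the Reduction

**Proposition 5.** *Every structure with a pure bridge is hard.*

*Proof.* Fix $p$. Given a 3-CNF with at most $T=2^d$ literal occurrences, take $M$ from Lemma 4, and take $n$ and $K$ from (1). These depend on $T$ and not on the formula. The field can be constructed in randomized time $T^{O(1)}$ by finding an irreducible polynomial over $\mathbb F_p$. A root of it serves as $\alpha$, and $\mathbb F_Q$ is the kernel of the $\mathbb F_p$-linear map $\sigma-1$.

Choose the $\omega_r$ uniformly from $K$ and evaluate $P_M$ by Lemma 3. An unsatisfiable formula always gives zero. By the Schwartz–Zippel lemma, a satisfiable one gives zero with probability at most $T/|K|<1/3$. We have thus decided satisfiability in randomized time $T^{O(1)}$, with $T^{O(1)}$ evaluations of $Z_n$ over $K$.

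We have $\log n=O(M\log M)=O(T\log^3T)$, and $\log\log n\ge\log(M-1)\ge\log T$. So there is a constant $C_1$, depending only on $\mathcal F$ and $p$, such that
$$n^{\gamma/(\log\log n)^3}\le2^{\gamma C_1T}\qquad\text{for all }\gamma>0.\tag{5}$$

A program for $Z_n$ can be supplied as advice. Reduce its constants modulo $p$, and replace each exponent by its representative in $\{1,\dots,|K|-1\}$ modulo $|K|-1$. This does not change its values over $K$, and the arithmetic in each step then takes $T^{O(1)}$ bit operations. A randomized algorithm with advice gives Boolean circuits with polynomial overhead, by amplifying and then fixing its random bits [Adleman, 1978].

For (b), programs of length $(\log n)^{O(1)}=T^{O(1)}$ would therefore give polynomial-size circuits for 3-SAT.

For (a), take $\varepsilon>0$ and the constant $C\ge1$ given by sparsification, and put $\gamma=\varepsilon/(6C_1C)$. Suppose $L_p(\mathcal F,n)<n^{\gamma/(\log\log n)^3}$ for all large $n$. Sparsify a given formula on $N$ variables. Apply the test above to each resulting formula, with $T$ the least power of two that is at least $3CN$.

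Since $T\le6CN$, inequality (5) shows that the one program we need has length at most $2^{\varepsilon N}$. We obtain circuits for 3-SAT of size $2^{O(\varepsilon N)}N^{O(1)}$, where the constant multiplying $\varepsilon N$ is absolute. For small enough $\varepsilon$, this contradicts non-uniform ETH.

For (c), use the same argument with the assumed algorithm in place of the program. No advice is needed. ∎

*Proof of Theorem 1.* A parfactor with two logical variables contains PRVs $F(x)$ and $G(y)$ with $x$ and $y$ distinct, where possibly $F=G$. The edge from $F(a)$ to $G(b)$ is a pure bridge. ∎

### 3.6 PRVs with More Arguments

**Example 6.** The bridge from $R(a,o)$ to $R(o,b)$ in Example 2 becomes pure when $o$ is named. In contrast, a parfactor on $\{R(x,y),R(y,x)\}$ has no bridge, and its grounding falls into $n(n-1)/2$ identical components.

*Proof of Theorem 2.* The two alternatives exclude each other. We show that the second holds if $\mathcal F$ has a bridge and the first holds if it has none.

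*There is a bridge.* Suppose it mentions at most $c$ individuals of each type besides $a$ and $b$. Naming these individuals, and further fresh ones if necessary, gives a pure bridge in $\mathcal F^{(c)}$. By Proposition 5, $\mathcal F^{(c)}$ is hard.

If every PRV has at most one argument, every bridge is already pure. The same is true if every parfactor has at most two logical variables, because each edge of a bridge mentions both $a$ and $b$.

For the treewidth, keep the other individuals of the bridge fixed. Let $a$ and $b$ range over disjoint sets of $h=\lfloor(n-c)/2\rfloor$ remaining individuals each. The resulting paths are internally disjoint, since each inner vertex mentions both individuals. They form a subdivision of $K_{h,h}$, so $G_n$ has treewidth at least $h$.

*There is no bridge.* A bridge of $\mathcal F^{(c)}$ would be a bridge of $\mathcal F$, so it is enough to treat $c=0$. For a non-empty connected set $S$ of vertices, let $B(S)$ be the set of individuals mentioned by all its members. Let $\operatorname{top}(S)$ be the set of members that mention no other individual.

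We claim that $\operatorname{top}(S)\ne\emptyset$. Suppose not. Choose a largest connected $S'\subseteq S$ whose members all mention some common individual $a\notin B(S)$. Then $S'\ne S$, so some $w\in S\setminus S'$ is adjacent to $S'$. By maximality, $w$ does not mention $a$. It does mention some $b\notin B(S)$, and by maximality again, some member of $S'$ does not mention $b$. A shortest path in $S'\cup\{w\}$ from the set of such members to $w$ is a bridge. This contradiction proves the claim.

Now apply recursive conditioning to each component $S$ of $G_n$. Branch on $\operatorname{top}(S)$, evaluate the factors that have just become fully assigned, and recur on the components of $S\setminus\operatorname{top}(S)$. By the claim, each such component $S'$ has $B(S')\supsetneq B(S)$, so the depth is at most $k+1$.

The variables assigned in the call on $S$ and in its ancestors mention only members of $B(S)$. There are $O(1)$ such variables, and $O(1)$ factors on them. Taken over all calls, these sets of variables are the bags of a tree decomposition of bounded width.

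The type-preserving permutations that fix $B(S)$ pointwise fix all these variables. They therefore map $S$ to itself and permute the components of $S\setminus\operatorname{top}(S)$, preserving their values. They have $O(1)$ orbits on vertices, and hence on components. We solve one component from each orbit and raise its value to the size of the orbit. That size is $n^{O(1)}$, so repeated squaring takes $O(\log n)$ multiplications.

The components of $G_n$ itself are treated in the same way, using all type-preserving permutations. There are $O(1)$ calls in total, and so $O(\log n)$ operations. ∎

## 4 Conclusion

The gap between the two bounds of Poole et al. [2011] is not an artifact of search. For division-free programs that take the tables as input, and assuming non-uniform ETH:

* Among shattered structures with at most one argument per PRV, or at most two logical variables per parfactor, the logarithmic bound extends to no structure whose grounding has unbounded treewidth. Every such structure needs $n^{\Omega(1/(\log\log n)^3)}$ operations infinitely often. Even a bound of $2^{(\log n)^{0.99}}$ is impossible.
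* For any number of arguments, the structures whose groundings have bounded treewidth form the largest class that is closed under splitting on named individuals and has programs of polylogarithmic length.

The lower bound falls short of $n^{\Omega(1)}$ by the factor $(\log\log n)^3$ in the exponent. One power comes from the size of the interpolation field, and two from the layout of the formula.

The proofs concern the exact partition function with variable tables. They say nothing about numerical approximation or about a single fixed rational table. They cover algorithms that divide by computed quantities only when those algorithms also work over the finite fields of some fixed characteristic. We leave open whether the bound holds for unrestricted division over the reals, and whether the named individuals in Theorem 2 can always be avoided.
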